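\documentclass[a4paper,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\sech}{sech}

\title{Exact Retrieval Threshold of Restricted Boltzmann Machines and Hopfield Networks with Nearly Gaussian Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A Hopfield network retrieves extensively many Boolean patterns, but not Gaussian ones. We determine how retrieval is lost as the Boolean component of the patterns, of amplitude $\delta$, tends to zero. The hidden units are Gaussian, the visible units are either Boolean or bimodal with a spherical constraint, and the temperature $T<1$ is fixed. Retrieval means a free energy well at a pattern overlap bounded away from zero. We prove, with no replica ansatz, that for small $\delta$ and small load $\alpha$ there is a sharp retrieval threshold at $\alpha\sim a_c(T)\delta^8$, and we find $a_c$ in closed form. For Boolean units $a_c(0)=\frac4{243}\max_s s^3/\arcsin s$, which is $8\%$ above the replica symmetric value, and $a_c$ is strictly decreasing in $T$, although the replica symmetric line is re-entrant. For bimodal units, on the contrary, $a_c$ itself is re-entrant and vanishes as $T^2$.
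\end{abstract}

\maketitle

\section{Introduction}

The best known number attached to the Hopfield model \cite{Hop} is its capacity: according to Amit, Gutfreund and Sompolinsky \cite{AGS}, $N$ neurons retrieve up to about $0.138N$ random Boolean patterns. This value rests on the replica symmetric (RS) ansatz, which fails at low temperature. There the RS retrieval line bends backwards, so that cooling appears to destroy memories \cite{NC}. Replica symmetry breaking (RSB) is expected to raise the capacity and to remove this re-entrance \cite{SK}.

In machine learning the same network appears as a Restricted Boltzmann Machine (RBM), whose weights are real numbers. Barra, Genovese, Sollich and Tantari \cite{BGST} drew the RS phase diagram for weights and units that interpolate between Boolean and Gaussian variables. They observed that the capacity falls quickly to zero as the weights become Gaussian. They also found a re-entrant retrieval line for soft units with a spherical constraint, and suggested RSB as a possible cause.

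In this paper we ask what the true retrieval line looks like just before it disappears. It turns out that this corner of the phase diagram can be solved in closed form, even though replica symmetry is broken there.

\subsection{Restricted Boltzmann Machines and the Retrieval Potential}

Consider $N$ visible and $p$ hidden units, with $p/N\to\alpha>0$ (this is $\alpha/(1-\alpha)$ in the notation of \cite{BGST}). The patterns are
\[
\xi_i^\mu=\sqrt{1-\delta^2}\,g_i^\mu+\delta\chi_i^\mu ,
\]
where the $g_i^\mu$ are standard Gaussian, the $\chi_i^\mu$ are uniform signs, and all are independent. We write $\xi_i,g_i,\chi_i\in\R^p$ for the rows, and $m(\sigma)=N^{-1}\sum_i\xi_i\sigma_i$ for the vector of pattern overlaps. The letter $g$ alone denotes a standard Gaussian variable.

The hidden units $\tau_\mu$ have a standard Gaussian prior. The visible prior, with expectation $\E_\sigma$, depends on $\Omega\in[0,1)$:
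\begin{itemize}
\item For $\Omega=0$ (\emph{Boolean units}) it is uniform on $\{\pm1\}^N$.
\item For $0<\Omega<1$ (\emph{soft units}) it has density proportional to $\prod_i\cosh(\phi\sigma_i)$ on the sphere $|\sigma|^2=N$, with $\phi=\sqrt{1-\Omega}/\Omega$. This is the bimodal prior of \cite{BGST} with its spherical constraint.
\end{itemize}
The Boltzmann weight is $\exp(\sqrt{\beta N}\,\tau\cdot m(\sigma))$, with $\beta=1/T$. \emph{Throughout, $\Omega$ and $T$ are fixed, with $0<T<1$; for Boolean units we also allow $T=0$.}

Under the Gibbs measure the density of $t=\tau_1/\sqrt{\beta N}$ is proportional to $e^{\beta NF_N(t)}$, where
\begin{equation}\label{eq:F}
F_N(t)=-\frac{t^2}2+\frac1{\beta N}\ln\E_\sigma\exp\Big\{\beta N\Big(tm_1+\frac12\sum_{\mu\geq2}m_\mu^2\Big)\Big\}.
\end{equation}
At $T=0$ the logarithmic average is replaced by a maximum over $\sigma$, and $F_N'$ stands for either one-sided derivative. We call $F_N$ the \emph{retrieval potential}. Its stationary points are the solutions of the exact self-consistency equation ``$t$ equals the mean of $m_1$ given $t$''. A \emph{retrieval state} is a local maximum of $F_N$, that is a free energy well, at a value of $t$ bounded away from zero. No assumption is made on the overlaps with the other patterns.

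\subsection{Effective Model and Main Results}

Let $u(h)=T\ln\cosh(\beta h)$, and $u(h)=|h|$ at $T=0$. For soft units we also need
\[
u_\gamma(h)=\frac{\beta\gamma}2h^2+u(\gamma\phi h)+\frac T2\Big(\frac1\gamma+\ln\gamma+\gamma\phi^2\Big)-c_0,\qquad\gamma>0,
\]
with $c_0$ such that $\min_\gamma u_\gamma(0)=0$. Define
\[
\psi(r)=\E u(rg)-\frac{r^2}2\quad\text{(Boolean)},\qquad
\psi(r)=\min_{\gamma>0}\E u_\gamma(rg)-\frac{r^2}2\quad\text{(soft)}.
\]
We shall see that the minimiser $\gamma(r)$ is unique and that $\psi$ has a unique maximiser $\rho>0$. Set $f(z)=u(\rho z)$ for Boolean units and $f(z)=u_{\gamma(\rho)}(\rho z)$ for soft units. With $\mathrm{He}_k$ the monic Hermite polynomials, put
\[
f_k=\E[f(g)\mathrm{He}_k(g)],\qquad \nu(s)=\sum_{k\geq1}\frac{f_k^2}{k!}s^k,\qquad\kappa=-\frac{f_4}{12}>0.
\]
Thus $\nu(s)$ is the covariance of $f$ evaluated at two standard Gaussians with correlation $s$. Only even $k$ contribute. Finally let
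\begin{gather}
D(y)=\inf_{y<s\leq1}\frac{\nu'(s)}{s-y},\qquad \cE(y)=\frac12\int_y^1\sqrt{D(z)}\,dz,\label{eq:D}\\
L(y)=\max_{y\leq z\leq1}\Big\{\kappa\delta^4\big[y^2+(z-y)^2\big]+\sqrt\alpha\,\cE(z)\Big\}.\label{eq:L}
\end{gather}
The small parameter is
\[
\eps=\sqrt\alpha+\delta^4 .
\]
We write w.h.p.\ for ``with probability tending to one as $N\to\infty$ at fixed $\alpha$ and $\delta$''. The function $L$ is of order $\eps$, and it gives the shape of the potential.

\begin{theorem}\label{th:1}
There is $\eps_0=\eps_0(\Omega,T)>0$ such that, if $\eps\leq\eps_0$, then w.h.p.
\[
\sup_{0\leq t\leq\rho}\big|F_N(t)-\psi(\rho)-L(t^2/\rho^2)\big|\leq\eps^{6/5}.
\]
\end{theorem}

The function $\nu'(s)/s^3$ is strictly convex, so it has a unique minimiser $s_*\in(0,1]$. Define
\begin{equation}\label{eq:ac}
a_c(T)=\frac{4f_4^2}{243}\,\max_{0<s\leq1}\frac{s^3}{\nu'(s)},\qquad t_*=\rho\sqrt{2s_*/3}.
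\end{equation}

\begin{theorem}\label{th:2}
For every $\eta\in(0,1)$ there are $\eps_0,c>0$, depending on $\Omega,T,\eta$, such that the following holds when $\eps\leq\eps_0$.
\begin{itemize}
\item[$i)$] If $\alpha\leq(1-\eta)a_c(T)\delta^8$, then w.h.p.\ $\max_{t\geq t_*}F_N(t)\geq F_N(t_*)+c\delta^4$.
\item[$ii)$] If $\alpha\geq(1+\eta)a_c(T)\delta^8$, then w.h.p.\ $F_N'(t)\leq-c\sqrt\alpha$ for all $t\geq\eta$.
\end{itemize}
\end{theorem}

Below the threshold there is therefore a retrieval state with overlap larger than $t_*$, protected by an extensive barrier. Above it there is no well with overlap at least $\eta$, however shallow.

The RS approximation consists in taking $s=1$ in \eqref{eq:D}. It gives $\sqrt{(1-y)\nu'(1)}$ in place of $\cE(y)$, and
\[
a_{RS}(T)=\frac{4f_4^2}{243\,\nu'(1)}\leq a_c(T)
\]
in place of $a_c$. By convexity of $\nu'(s)/s^3$,
\begin{equation}\label{eq:AT}
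a_c=a_{RS}\quad\Longleftrightarrow\quad s_*=1\quad\Longleftrightarrow\quad\nu''(1)\leq3\nu'(1).
\end{equation}

\begin{theorem}\label{th:3}
\leavevmode
\begin{itemize}
\item[$i)$] For Boolean units
\[
a_c(0)=\frac4{243}\max_{0<s\leq1}\frac{s^3}{\arcsin s}\approx0.01134\quad>\quad a_{RS}(0)=\frac8{243\pi}\approx0.01048 .
\]
\item[$ii)$] For Boolean units $a_c$ is strictly decreasing on $[0,1)$, whereas $a_{RS}(T)=a_{RS}(0)(1+T+O(T^2))$ as $T\to0$.
\item[$iii)$] For soft units $a_c(T)\to0$ as $T\to1$, and
\[
\lim_{T\to0}\frac{a_c(T)}{T^2}=\frac{4\phi^4}{243}\big(\E[(g^2-1)\sech^2(\phi g)]\big)^2>0 .
\]
Moreover $a_c=a_{RS}$ for all small $T$, and for all $T\in(0,1)$ if $\Omega\geq1/9$.
\end{itemize}
\end{theorem}

So for nearly Gaussian patterns the two re-entrances mentioned above have different origins. With Boolean units re-entrance is an artefact of the RS ansatz. With soft units it is real, and it occurs where the RS line is exact.

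\subsection{Summary and Further Comments}

The mechanism is the following. For Gaussian patterns at low load the rescaled hidden layer is free to move on a sphere of radius $\rho$. Two small effects lift this degeneracy. The fourth cumulant $-2\delta^4$ of the patterns creates a quartic potential, which favours the coordinate axes. The crosstalk between patterns creates a spherical mixed spin glass of strength $\sqrt\alpha$ and covariance $\nu$. The two compete when $\alpha$ is of order $\delta^8$. The entropy of the hidden layer is only of order $\alpha\ln(1/\alpha)$, so the spin glass is in its ground state, whatever the value of $T$.

In Section \ref{s:low} we set up this picture, and in Section \ref{s:sg} we solve the spin glass. Section \ref{s:ret} proves Theorems \ref{th:1} and \ref{th:2}, and Section \ref{s:line} proves Theorem \ref{th:3}. The uniform estimates are derived in Appendices \ref{a:A} and \ref{a:B}.

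Rigorous bounds on the retrieval region for Boolean patterns go back to Newman \cite{New}; see also \cite{BG,FST}. Our function $\Phi$ below is the one studied by Bovier and Gayrard \cite{BG}. Recently a variational formula for the free energy was announced for Gaussian patterns \cite{CCM}, and a Parisi formula was proved for both Boolean and Gaussian patterns by Ali, Boursier, Chen, Ho, Issa and Mourrat \cite{ABCHIM}. These are infinite-dimensional variational problems. The retrieval line has been extracted from the second one numerically by Alessandrelli and Fachechi \cite{AF}, using local maxima of a fixed-field functional analogous to \eqref{eq:F}. They find a capacity $0.2\%$ above the RS value and no re-entrance within numerical accuracy. We know of no earlier closed formula for a Hopfield retrieval threshold inside the RSB region, and of no proof that such a line is monotone.

At the RS level, a capacity vanishing quadratically in the fraction of Boolean entries was found in \cite{LPR} for a different interpolation. This is consistent with our dependence on the squared fourth cumulant. In \cite{BNPV} a quartic term is added by hand to the spherical Hopfield model to produce retrieval, whereas here the patterns generate it.

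The only input from spin glass theory is the ground state formula of Chen and Sen \cite{CS}. The replacement of a sum of many weak random terms by a Gaussian spin glass follows the idea used by Dembo, Montanari and Sen \cite{DMS} for graphs of large degree. We carry it out by Lindeberg's method, as in \cite{Cha}.

\section{The sphere of low load states}\label{s:low}

From now on $\eps$ is small enough and $N$ is large. The constants $c,C>0$ do not depend on $N,\alpha,\delta$, and $\Lambda$ denotes a quantity of the form $C\ln^C(1/\eps)$. All three may change from line to line.

\begin{lemma}\label{l:psi}
The function $\psi$ is smooth on $(0,\infty)$ and has a unique maximiser $\rho>0$, with $\psi(\rho)>0$. On compact subsets of $(0,\infty)$ we have $c\leq\psi'(r)/(\rho-r)\leq C$. Moreover $f_4<0$ and
\begin{equation}\label{eq:id}
f_2=\rho^2,\qquad\nu'(1)=\rho^2(1-T),\qquad\rho^2\leq1-T .
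\end{equation}
\end{lemma}

\begin{proof}
At $T=0$ we have $\psi(r)=\sqrt{2/\pi}\,r-r^2/2$, so $\rho=\sqrt{2/\pi}$ and $f_2=-f_4=\nu'(1)=\rho^2$. Let $T>0$ and consider soft units. A direct computation gives
\begin{equation}\label{eq:Q}
\partial_\gamma u_\gamma=\frac T{2\gamma^2}(Q_\gamma-1),\qquad
Q_\gamma:=Tu_\gamma''+u_\gamma'^2=\gamma+\gamma^2\big(\phi^2+\beta^2h^2+2\beta\phi h\tanh(\beta\gamma\phi h)\big).
\end{equation}
Since $\partial_\gamma Q_\gamma\geq1$, the minimiser $\gamma(r)$ is the unique root of $\E Q_\gamma(rg)=1$. It is non-degenerate and smooth in $r$. Also $\gamma(r)\leq\Omega$, because $\Omega+\Omega^2\phi^2=1$.

At fixed $\gamma$, the $v$-derivative of $\E u_\gamma(\sqrt v g)-v/2$ is $(\E u_\gamma''(\sqrt vg)-1)/2$. This has a strictly negative derivative, since $u_\gamma''(h)$ is strictly decreasing in $|h|$. Hence the lower envelope $\psi(\sqrt v)$ has a strictly negative second derivative too. It starts from $0$ with slope $(\beta-1)/2>0$, and it tends to $-\infty$, as one sees by fixing $\gamma<T$. This proves the statements on $\psi$.

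At $r=\rho$ we have $\E u_\gamma''(\rho g)=1$ and $\E Q_\gamma(\rho g)=1$, hence $\E u_\gamma'(\rho g)^2=1-T$. These are the two identities in \eqref{eq:id}, and the inequality follows from $f_2^2\leq\nu'(1)$. Finally $f_4=\E[(g^2-1)f''(g)]<0$, as $f''(z)$ decreases in $|z|$. For Boolean units the proof is the same without $\gamma$, since $Tu''+u'^2=1$ identically.
\end{proof}

For $x\in\R^p$ define
\[
U(x)=\frac1{\beta N}\ln\E_\sigma e^{\beta Nx\cdot m(\sigma)},\qquad\Phi(x)=U(x)-\frac{|x|^2}2=\psi(|x|)+R(x),
\]
where the last equality defines $R$. The function $U$ is convex, and for Boolean units it equals $N^{-1}\sum_iu(\xi_i\cdot x)$. At $T=0$, $\nabla U$ denotes an arbitrary subgradient. On the unit sphere of $\R^p$ we set
\[
\Gamma(x)=\kappa\delta^4\sum_\mu x_\mu^4+\frac1N\sum_{i=1}^NY_i(x),\qquad Y_i(x)=f(g_i\cdot x)-\E f(g).
\]

\begin{proposition}\label{p:R}
Fix $0<r_0<r_1$. W.h.p., for all $x,\tilde x$ with norms in $[r_0,r_1]$,
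\begin{equation}\label{eq:reg}
|R(x)|+|\nabla R(x)|\leq\eps\Lambda,\qquad|\nabla R(x)-\nabla R(\tilde x)|\leq\eps\Lambda\,(|x-\tilde x|+\eps)^{1/4},
\end{equation}
and
\begin{equation}\label{eq:RG}
\sup_{|x|=1}|R(\rho x)-\Gamma(x)|\leq\eps^{5/4}\Lambda .
\end{equation}
\end{proposition}

The proof is in Appendix \ref{a:A} for Boolean units and in Appendix \ref{a:B} for soft units. We shall also use that $W=N^{-1}\sum_i\xi_i\xi_i^{\mathrm T}$ satisfies $\|W-I\|\leq C\eps$ w.h.p., and likewise with $g_i$ in place of $\xi_i$ \cite[Theorem 4.6.1]{Ver}. We always work on this event. In particular $|m(\sigma)|\leq\sqrt2$ for all $\sigma$, and $\Gamma$ is $C$-Lipschitz.

\section{The effective spin glass}\label{s:sg}

Let $H$ be the centred Gaussian process on the unit sphere of $\R^p$ with covariance $\nu(x\cdot\tilde x)$. This is also the covariance of each $Y_i$.

\subsection{Ground state energy}

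The following property of $\nu$ is the reason for the closed formulae.

\begin{lemma}\label{l:conc}
The function $\nu''(s)^{-1/2}$ is strictly concave on $[0,1)$.
\end{lemma}

\begin{proof}
Each factor of $\sech^2h=\prod_{j\geq1}(1+4h^2/(\pi^2(2j-1)^2))^{-2}$ is the Laplace transform, in the variable $h^2$, of a Gamma law. So for $T>0$ we can write $f''(z)=\int e^{-\lambda z^2/2}\mu(d\lambda)$ with $\mu$ a finite positive measure on $[0,\infty)$. Now $\nu''(s)$ is the mean of the product of $f''$ at two Gaussians with correlation $s$, so
\[
\nu''(s)=\iint\big[(1+\lambda)(1+\lambda')-\lambda\lambda's^2\big]^{-1/2}\mu(d\lambda)\mu(d\lambda').
\]
At $T=0$ we have $f'=\rho\operatorname{sgn}$, and therefore
\begin{equation}\label{eq:arcsin}
\nu'(s)=\frac{2\rho^2}\pi\arcsin s,\qquad \nu''(s)=\frac{2\rho^2}\pi(1-s^2)^{-1/2}.
\end{equation}
Every function $K(s)=(A-Bs^2)^{-1/2}$ with $B\geq0$ satisfies $KK''\geq3K'^2$. By Cauchy--Schwarz this inequality passes to positive mixtures, so it holds for $K=\nu''$. As $K''\geq f_4^2/2>0$, we get $(K^{-1/2})''=\frac14K^{-5/2}(3K'^2-2KK'')<0$.
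\end{proof}

We use \cite[Theorem 1]{CS} in the following form. Let $\Xi$ be a polynomial of degree at least two with non-negative coefficients. The expected maximum of the centred Gaussian process with covariance $\Xi(x\cdot\tilde x)$ on the unit sphere of $\R^n$, divided by $\sqrt n$, converges to
\begin{equation}\label{eq:CS}
\inf_w\ \frac12\Big\{\Xi'(0)w(0)+\int_0^1\Big(\Xi''(q)w(q)+\frac1{w(q)}\Big)dq\Big\}.
\end{equation}
The infimum is over positive, continuous, concave, non-increasing functions on $[0,1]$. The constant term of $\Xi$ is irrelevant, and by rotation invariance the linear term acts as an external field of strength $\sqrt{\Xi'(0)}$.

The formula extends to power series with $\Xi'(1)<\infty$ and $\Xi''(0)>0$. Indeed, dropping a tail $\hat\Xi$ changes the normalised expected maximum by at most $\hat\Xi'(1)^{1/2}$, by the Sudakov--Fernique inequality. It changes the functional by at most $\hat\Xi'(1)w(0)/2$, while the functional is at least $\Xi''(0)w(0)/4$ by concavity of $w$.

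\begin{lemma}\label{l:GS}
Fix the values of a bounded number of coordinates of $x$, with squares summing to $y\in[0,1]$. The maximum of $H$ under this constraint satisfies $p^{-1/2}\E\max H\to\cE(y)$.
\end{lemma}

\begin{proof}
Given Lemma \ref{l:conc}, this is the computation of \cite[Propositions 1 and 2]{CS}. We give it directly because $\nu$ need not be analytic at $1$. The case $y=1$ is trivial. For $y<1$ we apply \eqref{eq:CS} to $\Xi(q)=\nu(y+(1-y)q)$. After the change of variable $s=y+(1-y)q$ and a rescaling of $w$, the limit is the infimum of
\[
\mathcal P(w)=\frac12\Big\{\nu'(y)w(y)+\int_y^1\Big(\nu''w+\frac1w\Big)ds\Big\}.
\]
The function $(s-y)\nu''(s)-\nu'(s)$ increases on $(y,1)$. So for $y>0$ the infimum defining $D(y)$ is attained at a unique point $s_y$, and we put $s_0=0$. If $s_y<1$ then $D(y)=\nu''(s_y)$. Let $G(s)=D(y)(s-y)$ on $[y,s_y]$ and $G=\nu'$ on $[s_y,1]$. Then $G\leq\nu'$, $G(y)=0$ and $G(1)=\nu'(1)$. Integrating by parts,
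\[
2\mathcal P(w)=\int_y^1\Big(G'w+\frac1w\Big)ds+\int_y^1(\nu'-G)(-w')\,ds\geq2\int_y^1\sqrt{G'}\,ds .
\]
Equality holds for $w=(G')^{-1/2}$, which is admissible by Lemma \ref{l:conc}. (At $T=0$ it vanishes at $s=1$, so we add a constant and let it tend to zero.) Therefore
\[
\inf\mathcal P=\Big[\sqrt{(s-y)\nu'(s)}+\int_s^1\sqrt{\nu''}\Big]_{s=s_y}.
\]
When $s_y<1$ the bracket is stationary in $s$ at $s_y$. So in all cases the $y$-derivative of $\inf\mathcal P$ is $-\frac12\sqrt{D(y)}$. Finally $\inf\mathcal P\leq\sqrt{(1-y)\nu'(1)}\to0$ as $y\to1$.
\end{proof}

The optimal $w$ is constant when $s_y=1$, which is the RS case. Otherwise it is strictly concave on $[s_y,1]$, which is full RSB in the sense of \cite{CS}.

\subsection{Competition with the quartic potential}

\begin{proposition}\label{p:L}
W.h.p., uniformly in $y\in[0,1]$,
\[
\max_{|x|=1,\ x_1=\sqrt y}\Gamma(x)=L(y)+O(\eps^{4/3}\Lambda).
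\]
\end{proposition}

\begin{proof}
As $\Gamma$ is Lipschitz and $L$ is continuous, it is enough to treat a finite grid of values of $y$, and hence a single $y$.

\emph{The Gaussian model.} Let $\Gamma_H(x)=\kappa\delta^4\sum_\mu x_\mu^4+H(x)/\sqrt N$. We show that its constrained maximum tends to $L(y)$ in probability. We have $\E(H(x)-H(\tilde x))^2\leq\nu'(1)|x-\tilde x|^2$. Dudley's bound and Gaussian concentration then give, for each fixed $h\in(0,1)$, w.h.p.
\begin{equation}\label{eq:mod}
\sup_{|x-\tilde x|\leq h}|H(x)-H(\tilde x)|\leq C\sqrt{ph}.
\end{equation}
As in \cite{ABCHIM}, we isolate finitely many large coordinates. Fix an integer $K\geq1$. In Lemma \ref{l:GS}, a deviation of fixed size from the mean has probability exponentially small in $p$, and there are only polynomially many sets $S$ of $K+1$ coordinates. Together with \eqref{eq:mod}, this shows that
\[
p^{-1/2}\max_{x_S=\bar x}H(x)\to\cE(|\bar x|^2)
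\]
in probability, uniformly in $S$ and in $|\bar x|\leq1$. Given $x$, let $S$ consist of the index $1$ and the $K$ other indices with largest $|x_\mu|$. With $z=|x_S|^2$ we have $\sum_\mu x_\mu^4\leq y^2+(z-y)^2+1/K$. Letting $K\to\infty$ gives the upper bound $L(y)$. Fixing $x_2=\sqrt{z-y}$ gives the matching lower bound.

\emph{Comparison.} Let $\mathcal N$ be an $\eps^4$-net of the constraint set, with $\ln|\mathcal N|\leq N\eps^2\Lambda$, and let $\lambda=\eps^{2/3}$. The quantity
\[
\mathcal S=\frac1{\lambda N}\ln\sum_{x\in\mathcal N}e^{\lambda N\Gamma(x)}
\]
is w.h.p.\ within $\eps^2\Lambda/\lambda=\eps^{4/3}\Lambda$ of the constrained maximum of $\Gamma$. By \eqref{eq:mod} the same holds for its analogue $\mathcal S_H$ built from $\Gamma_H$.

We pass from $\mathcal S$ to $\mathcal S_H$ by replacing the $Y_i$, one at a time, with independent copies of $H$. Let $\langle\cdot\rangle$ be the Gibbs average on $\mathcal N$ without the $i$-th term. That term contributes $(\lambda N)^{-1}\ln\langle e^{\lambda Y}\rangle$, where $Y$ is $Y_i$ or $H$ and is independent of $\langle\cdot\rangle$. The third derivative of $r\mapsto\ln\langle e^{rY}\rangle$ on $[0,\lambda]$ is bounded by $8\langle|Y|^3e^{\lambda|Y|}\rangle\langle e^{\lambda|Y|}\rangle$. This has bounded mean, because the $Y(x)$ are uniformly sub-exponential. Thus
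\[
\E\ln\langle e^{\lambda Y}\rangle=\frac{\lambda^2}2\E\big[\langle Y^2\rangle-\langle Y\rangle^2\big]+O(\lambda^3).
\]
The main term depends on $Y$ only through its covariance, so $|\E\mathcal S-\E\mathcal S_H|\leq C\lambda^2=C\eps^{4/3}$. Finally $\ln\langle e^{\lambda Y}\rangle$ has a bounded second moment. By the Efron--Stein inequality $\mathcal S$ and $\mathcal S_H$ have variance at most $C/(\lambda^2N)$, which tends to zero.
\end{proof}

\section{Transition to retrieval I: the threshold}\label{s:ret}

\subsection{The potential}

Write $x=(t,x')$ and $M(t)=\max_{x'}\Phi(t,x')$. Since $m_\mu^2/2=\max_{x_\mu}(x_\mu m_\mu-x_\mu^2/2)$, we have $F_N\geq M$, with equality at $T=0$. For $T>0$,
\begin{equation}\label{eq:HS}
e^{\beta NF_N(t)}=\int e^{\beta N\Phi(t,x')}\Big(\frac{\beta N}{2\pi}\Big)^{\frac{p-1}2}dx'.
\end{equation}
Let $0\leq t\leq2$. From $0\leq U(x)\leq\sqrt2|x|$ we get $M(t)\geq-2$, and $\Phi(x)\leq-8-|x|^2/8$ for $|x|\geq8$. So the region $|x|\geq8$ contributes at most $2^pe^{-8\beta N}$ to \eqref{eq:HS}. The ball of radius $8$ has normalised volume at most $(C/\alpha)^{p/2}\leq e^{CN\eps^2\ln(1/\eps)}$. Hence
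\begin{equation}\label{eq:FM}
0\leq F_N(t)-M(t)\leq\eps^2\Lambda .
\end{equation}
Call $x=(t,x')$ \emph{good} if $\Phi(x)\geq M(t)-\eps^2\ln^2(1/\eps)$. Let $\langle\cdot\rangle_t$ be the average over $x'$ with weight $e^{\beta N\Phi}$. The same bounds show that, in the average of a function of at most linear growth, the points that are not good give an exponentially small contribution, uniformly in $t\in[0,2]$.

\begin{proof}[Proof of Theorem \ref{th:1}]
Apply Proposition \ref{p:R} with $r_1=8$ and with $r_0<\rho/2$ so small that $\sqrt2r_0<\psi(\rho)/2$. For $t\leq\rho$ we have $M(t)\geq\psi(\rho)-\eps\Lambda$. So good points have norm in $[r_0,r_1]$, and by Lemma \ref{l:psi} they satisfy
\begin{equation}\label{eq:rad}
\big||x|-\rho\big|\leq\eps^{1/2}\Lambda .
\end{equation}
Take a maximiser and change the length of $x'$ so that $|x|$ becomes $\rho$. This moves $x$ by at most $||x|^2-\rho^2|^{1/2}\leq\eps^{1/4}\Lambda$, and so changes $R$ by at most $\eps^{5/4}\Lambda$. By \eqref{eq:RG} and Proposition \ref{p:L},
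\begin{equation}\label{eq:ML}
M(t)=\psi(\rho)+L(t^2/\rho^2)+O(\eps^{5/4}\Lambda),\qquad0\leq t\leq\rho .
\end{equation}
Together with \eqref{eq:FM} this proves the theorem.
\end{proof}

\subsection{Below the threshold}

Let $\ell(y)=\kappa\delta^4y^2+\sqrt\alpha\,\cE(y)$. Then
\begin{equation}\label{eq:ell}
L(y)=\max_{y\leq z\leq1}\big\{\ell(z)-2\kappa\delta^4y(z-y)\big\},\qquad
\ell'(y)=\frac{\sqrt{D(y)}}2\Big(\frac{4\kappa y}{\sqrt{D(y)}}\,\delta^4-\sqrt\alpha\Big).
\end{equation}
The constant \eqref{eq:ac} appears on exchanging two maximisations:
\begin{equation}\label{eq:swap}
\max_y\frac{16\kappa^2y^2}{D(y)}=\frac{f_4^2}9\max_{0<s\leq1}\ \max_{0\leq y\leq s}\frac{y^2(s-y)}{\nu'(s)}=\frac{f_4^2}9\cdot\frac4{27}\max_{0<s\leq1}\frac{s^3}{\nu'(s)}=a_c .
\end{equation}
The maximum is attained at $y_*=2s_*/3=t_*^2/\rho^2$, and $s_{y_*}=s_*$. So the effective spin glass has full RSB at the threshold exactly when $s_*<1$.

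\begin{proof}[Proof of Theorem \ref{th:2} i)]
By \eqref{eq:ell}, \eqref{eq:swap} and the continuity of $D$, there is $c_1>0$, independent of $\alpha$ and $\delta$, such that $\ell'\geq c\delta^4$ on $[y_*,y_*+2c_1]$. Let $\ell_+$ be the maximum of $\ell$ on $[y_*,1]$, and consider formula \eqref{eq:ell} for $L(y_*)$. If $z\leq y_*+c_1$, then $\ell(z)\leq\ell_+-cc_1\delta^4$. If $z\geq y_*+c_1$, the subtracted term is at least $2\kappa y_*c_1\delta^4$. Hence
\[
L(y_*)+c\delta^4\leq\ell_+\leq\max_{y\geq y_*}L(y).
\]
Here $\eps\leq C\delta^4$, so Theorem \ref{th:1} concludes the proof.
\end{proof}

\subsection{Above the threshold}

Theorem \ref{th:1} alone does not exclude wells of depth $o(\eps)$. To rule them out we use the gradient bounds \eqref{eq:reg}.

\begin{proof}[Proof of Theorem \ref{th:2} ii)]
Now $\sqrt\alpha\geq c\eps$. From $\nu'(s)\geq f_2^2s$ we get $D(y)\geq f_2^2/(1-y)$. So \eqref{eq:ell} and \eqref{eq:swap} give
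\begin{equation}\label{eq:slope}
\ell'(y)\leq-c\eps(1-y)^{-1/2},\qquad L=\ell .
\end{equation}
For $T>0$ we have $F_N'(t)=\langle\partial_1\Phi\rangle_t$. At $T=0$ we have $F_N'(t)=m_1(\sigma)-t$ for some optimal $\sigma$. In that case the point $x=(t,m_2,\dots,m_p)$ is good and $m(\sigma)$ is a subgradient of $U$ at $x$. With this subgradient,
\begin{equation}\label{eq:T0}
\nabla\Phi(x)=F_N'(t)e_1 .
\end{equation}
For $t\geq2$ simply $F_N'(t)\leq\sqrt2-2$. Put $\zeta=\eps^{1/20}$. Two ranges remain.

\emph{The range $\eta\leq t\leq\rho-\zeta$.} Let $x$ be good. By \eqref{eq:rad}, $|x'|^2\geq\rho\zeta/2$. The vector $v=(1,-tx'/|x'|^2)$ is orthogonal to $x$, so $v\cdot\nabla\Phi=v\cdot\nabla R$, and $|v|\leq C\zeta^{-1/2}$. Let $h=\eps^{1/5}$. Rotate $x$ in the plane of $e_1$ and $x'$ until its first coordinate is $t+h$. The new point is $\tilde x=x+hv+O(h^2\zeta^{-3/2})$, and it has the same norm as $x$. By \eqref{eq:reg},
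\[
\Phi(\tilde x)-\Phi(x)=R(\tilde x)-R(x)=h\,v\cdot\nabla\Phi(x)+O\big(\eps\Lambda[h^2\zeta^{-3/2}+(h\zeta^{-1/2})^{5/4}]\big).
\]
On the other hand, by \eqref{eq:ML} and \eqref{eq:slope},
\[
\Phi(\tilde x)-\Phi(x)\leq M(t+h)-M(t)+\eps^2\Lambda\leq-c\eps h+\eps^{5/4}\Lambda .
\]
Divided by $\eps h$, the three errors are $\eps^{1/8}\Lambda$, $\eps^{3/160}\Lambda$ and $\eps^{1/20}\Lambda$. Thus $v\cdot\nabla\Phi\leq-c\eps$ at every good point. At $T=0$ we conclude by \eqref{eq:T0}.

For $T>0$ consider the vector field $b(x')=tx'/\max(|x'|^2,\rho\zeta/2)$. Integration by parts gives
\[
\langle b\cdot\nabla_{x'}\Phi\rangle_t=-\frac{\langle\operatorname{div}b\rangle_t}{\beta N}=O(\eps^2/\zeta).
\]
Since $v=(1,-b)$ at good points, $F_N'(t)=\langle(1,-b)\cdot\nabla\Phi\rangle_t+O(\eps^2/\zeta)\leq-c\eps$.

\emph{The range $\rho-\zeta\leq t\leq2$.} Let $n$ be the component of $\nabla R(\rho e_1)$ orthogonal to $e_1$. We use \eqref{eq:RG} and Proposition \ref{p:L} at $y=1-\zeta$ and $y=1$. With \eqref{eq:slope} and \eqref{eq:reg} they give
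\[
c\eps\sqrt\zeta\leq\max_{|x|=\rho,\ x_1=\rho\sqrt{1-\zeta}}R(x)-R(\rho e_1)\leq\rho\sqrt\zeta\,|n|+\eps\Lambda\zeta^{5/8}.
\]
So $|n|\geq c\eps$. With $e=n/|n|$, it follows from \eqref{eq:reg} that $e\cdot\nabla R\geq c\eps$ within distance $C\sqrt\zeta$ of $\rho e_1$.

Let $k=\eps\zeta^{-1/4}$. We claim that every good point has $|x|>\rho+k$. Suppose instead that $x$ is good and $|x|\leq\rho+k$, so that $x$ is within $C\sqrt\zeta$ of $\rho e_1$. We may assume $x\cdot e\geq0$. Indeed, if $x\cdot e<0$, changing the sign of this component preserves $t$ and $|x|$ and increases $R$. Passing from $x$ to $x+ke$ then increases the norm by an amount between $0$ and $Ck\sqrt\zeta$. Since $\psi'\geq-Ck$ on $[\rho-\zeta,\rho+2k]$,
\[
\Phi(x+ke)-\Phi(x)\geq c\eps k-Ck^2\sqrt\zeta=\eps^2(c\zeta^{-1/4}-C)>\eps^2\ln^2(1/\eps).
\]
This contradicts the goodness of $x$ and proves the claim. At every good point we therefore have
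\[
\partial_1\Phi=\psi'(|x|)\frac t{|x|}+\partial_1R\leq-ck+\eps\Lambda\leq-\eps ,
\]
and so $F_N'(t)\leq-c\eps$.
\end{proof}

\section{Transition to retrieval II: shape of the line}\label{s:line}

The three parts of Theorem \ref{th:3} are proved in the following three subsections.

\subsection{Zero temperature}

Here $\rho^2=2/\pi$ and $f_4=-\rho^2$, so \eqref{eq:arcsin} reads $\nu'(s)=f_4^2\arcsin s$. This gives the two values in part $i)$. The inequality is strict by \eqref{eq:AT}, since $\nu''(1)=\infty$. The maximiser is $s_*=\sin\vartheta$ with $\tan\vartheta=3\vartheta$. Numerically $s_*\approx0.9697$ and $t_*\approx0.6415$.

As a check on the meaning of $a_{RS}$, the zero temperature RS equation of \cite{BGST} can be written as
\[
\alpha=\Big(\frac1{2x^2}-1+\delta^2\Big)\Big(\delta\operatorname{erf}(\delta x)-\frac2{\sqrt\pi}\delta^2xe^{-\delta^2x^2}\Big)^2
=\frac{8\delta^8}{9\pi}x^4(1-2x^2)+O(\delta^{10}).
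\]
The leading term is largest at $x^2=1/3$, where it equals $a_{RS}(0)\delta^8$.

\subsection{Boolean visible layer}

Put $b=\beta\rho$ and $\theta=\pi/(2b)$. The equation for $\rho$ is $T=\E\sech^2(bg)$. So $\theta$ is strictly increasing in $T$, and $\theta=O(T)$ as $T\to0$. The Fourier representation $b^2\sech^2(bz)=\int_0^\infty\omega\cos(\omega z)/\sinh(\theta\omega)\,d\omega$ gives
\[
f_{2k+2}=(-1)^k\frac{2\rho}\pi I_k,\qquad I_k=\int_0^\infty\omega^{2k}e^{-\omega^2/2}\frac{\theta\omega}{\sinh\theta\omega}\,d\omega .
\]
By continuity this also holds at $T=\theta=0$. Using \eqref{eq:id} we get $a_{RS}=16I_1^2/(243\pi^2(1-T))$. Since $I_1=\sqrt{\pi/2}+O(\theta^2)$, the expansion of $a_{RS}$ follows.

For $a_c$ we substitute $z=sI_1/I_0$ in \eqref{eq:ac} and obtain
\begin{equation}\label{eq:J}
a_c=\frac4{243}\max_{0<z\leq I_1/I_0}z^3\Big(\sum_{k\geq0}\frac{J_k^2z^{2k+1}}{(2k+1)!}\Big)^{-1},\qquad J_k=\frac{I_kI_0^{k-1}}{I_1^k}.
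\end{equation}
Note that $J_0=J_1=1$. It is enough to show that $I_1/I_0$ decreases in $\theta$ and that $J_k$ strictly increases for $k\geq2$.

Let $P_k$ be the probability measure on $(0,\infty)$ proportional to the integrand of $I_k$. Then
\[
\theta\,\partial_\theta\ln I_k=-B_k,\qquad B_k=\int B\,dP_k,\qquad
B(\omega)=\theta\omega\coth\theta\omega-1=\sum_{j\geq1}\frac{2\theta^2\omega^2}{\theta^2\omega^2+\pi^2j^2}.
\]
Both $B$ and $dP_1/dP_0$ are increasing, so $B_1>B_0$ and $I_1/I_0$ decreases. Also
\[
\theta\,\partial_\theta\ln J_k=k(B_1-B_0)-(B_k-B_0).
\]
It remains to prove that $B_k$ is strictly concave in $k$. We use a sign change argument of the kind familiar from total positivity \cite{Kar}.

Let $Z=\omega^2+B$. Since $B$ is increasing and strictly concave in $\omega^2$, the inverse relation makes $\omega^2$ a strictly convex function of $Z$. Hence $B=Z-\omega^2$ is a strictly concave function of $Z$. An integration by parts gives $\int Z\,dP_k=2k+1$. So for $k\geq1$ the signed measure $\Pi=P_{k+1}-2P_k+P_{k-1}$ annihilates all affine functions of $Z$.

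The density of $\Pi$ with respect to $P_k$ is $A\omega^2+A'\omega^{-2}-2$, with $A,A'>0$. It has mean zero, so it is negative exactly on an interval $(\omega_1,\omega_2)$. Subtract from $B$ the affine function of $Z$ that agrees with it at $\omega_1$ and $\omega_2$. The difference is positive inside this interval and negative outside. Therefore $B_{k+1}-2B_k+B_{k-1}=\int B\,d\Pi<0$, which proves part $ii)$.

\subsection{Soft units with a spherical constraint}

Write $\gamma=\gamma(\rho)$ and $b=\beta\gamma\phi\rho$, so that
\[
f'(z)=\beta\gamma\rho^2z+Tb\tanh(bz),\qquad f''(z)=\beta\gamma\rho^2\big(1+\gamma\phi^2\sech^2(bz)\big).
\]
Recall that $\gamma\leq\Omega$, $\nu''(1)=\E f''(g)^2$ and $\nu'(1)=\E f'(g)^2\geq(\E f''(g))^2$.

As $T\to1$, \eqref{eq:id} gives $\rho\to0$. Hence $b\to0$ and $f_4/f_2\to0$. Since $\nu'(s)\geq f_2^2s$, we get $a_c\leq\frac4{243}(f_4/f_2)^2\to0$.

As $T\to0$, the identity $f_2=\rho^2$ reads $T=\gamma+\gamma^2\phi^2\E\sech^2(bg)$, so $\beta\gamma\to1$. Then $\nu'(1)=\rho^2(1-T)$ gives $\rho\to1$, and thus $b\to\phi$. It follows that $f''\to1$ uniformly, so $\nu'(1)$ and $\nu''(1)$ both tend to $1$. By \eqref{eq:AT}, $a_c=a_{RS}$ for small $T$. The stated limit now follows from $f_4=Tb^2\E[(g^2-1)\sech^2(bg)]$.

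Finally let $\Omega\geq1/9$. The variable $Z=f''(g)/(\beta\gamma\rho^2)$ lies between $1$ and $1+\Omega\phi^2=1/\Omega\leq9$. So $\E Z^2\leq10\,\E Z-9\leq\frac{25}9(\E Z)^2$. Hence $\nu''(1)\leq3\nu'(1)$ at every temperature, and part $iii)$ is proved.

The re-entrance has a simple cause. At low temperature the interaction overwhelms the bimodal prior, and the units respond almost linearly to their field. A linear response cannot detect the fourth cumulant of the patterns, which is what singles them out among their rotations.

\section{Conclusions and outlooks}

We have determined the retrieval line of RBMs with Gaussian hidden units near the point where the patterns become Gaussian. At small load the capacity is asymptotically proportional to the squared fourth cumulant of the patterns, with the explicit coefficient given by \eqref{eq:ac}. The whole effect of RSB on the threshold is to replace the value of $s^3/\nu'(s)$ at $s=1$ by its maximum. This raises the zero temperature capacity and removes the re-entrance for Boolean units, while the re-entrance of soft units survives.

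The results are asymptotic in $\alpha$ and $\delta$ at fixed temperature, and they concern the free energy landscape rather than the dynamics. They do not decide the question of re-entrance at $\delta=1$. Bimodal hidden priors are also left open. At positive temperature we expect them to add to $\Gamma$ a term of order $\sqrt\alpha$ proportional to $\sum_\mu|x_\mu|$, which would preserve the exponent $8$ and change the constant.

\appendix

\section{Proof of Proposition \ref{p:R} for Boolean units}\label{a:A}

Write $R=\bar R+X$, where $\bar R(x)=\E u(\xi_1\cdot x)-\E u(|x|g)$ and $X=U-\E U$.

\emph{The mean.} Let $V(r,z)=\E u(\sqrt{1-\delta^2}\,rg+z)$. It is even in $z$. Since $u$ is Lipschitz, all derivatives of $V$ of positive order are bounded, uniformly in $z$, for $r$ in a compact subset of $(0,\infty)$. Taylor's formula gives
\[
V(r,z)=V_0(r)+V_2(r)z^2+V_4(r)z^4+z^6\tilde V(r,z),
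\]
where $\tilde V$ and its derivatives are bounded. Now $\bar R(x)=\E V(|x|,\delta\chi_1\cdot x)-\E V(|x|,\delta g_1\cdot x)$ and $\E(\chi_1\cdot x)^4=3|x|^4-2\sum_\mu x_\mu^4$. Therefore
\[
\bar R(x)=-2\delta^4V_4(|x|)\sum_\mu x_\mu^4+O(\delta^6).
\]
The first and second derivatives of the remainder along unit vectors are also $O(\delta^6)$, uniformly in $p$, because they involve only moments of linear forms in $\chi_1$ and $g_1$. So $\bar R$, its gradient and the operator norm of its Hessian are $O(\delta^4)$. In particular $\bar R$ satisfies \eqref{eq:reg}, and $\E U$ has a bounded Hessian on any fixed annulus. As $24\rho^4V_4(\rho)=f_4+O(\delta^2)$,
\begin{equation}\label{eq:mean}
\bar R(\rho x)=\kappa\delta^4\sum_\mu x_\mu^4+O(\delta^6),\qquad|x|=1 .
\end{equation}

\emph{The fluctuations.} Let $k=\eps^2$ and, for a unit vector $v$, set $\Delta_\pm(x,v)=\pm(X(x\pm kv)-X(x))/k$. Since $U$ is convex and $\E U$ has a bounded Hessian,
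\[
\Delta_-(x,v)-Ck\leq v\cdot\nabla X(x)\leq\Delta_+(x,v)+Ck .
\]
So it is enough to bound $X(x)$, $\Delta_+(x,v)$ and $\Delta_+(x,v)-\Delta_-(\tilde x,v)$. These are $C/k$-Lipschitz in $(x,\tilde x,v)$. At a cost $C\eps^2$ we may restrict them to an $\eps^4$-net, whose cardinality is at most $e^{N\eps^2\Lambda}$.

Each of the three quantities is a centred average of $N$ independent copies of a variable $Z$. Suppose that $\E|Z|^j\leq\varsigma^2C^jj!$ for all $j\geq2$. Then Bernstein's inequality and a union bound show that w.h.p.\ the average is at most $(\varsigma\eps+\eps^2)\Lambda$ in absolute value, at all points of the net. As $u$ is Lipschitz we can always take $\varsigma=1$. This gives the first bound in \eqref{eq:reg}.

For the third quantity, write $u(h)=\E_\vartheta|h-\vartheta|-\E_\vartheta|\vartheta|$, where $\vartheta$ has distribution function $(1+\tanh\beta h)/2$, and $\vartheta=0$ at $T=0$. Accordingly $Z=\E_\vartheta Z_\vartheta$. We have $|Z_\vartheta|\leq2|\xi_1\cdot v|$, and $Z_\vartheta=0$ unless
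\[
|\xi_1\cdot x-\vartheta|\leq|\xi_1\cdot(x-\tilde x)|+k|\xi_1\cdot v| .
\]
The variable $\xi_1\cdot x$ has a bounded density, and linear forms in $\xi_1$ are sub-Gaussian. So this event has probability at most $\Lambda(|x-\tilde x|+\eps)$. By the Jensen and Cauchy--Schwarz inequalities we can take $\varsigma=\Lambda(|x-\tilde x|+\eps)^{1/4}$. This gives the second bound in \eqref{eq:reg}.

Finally, for $|x|=1$ the variable $f(\xi_1\cdot x)-f(g_1\cdot x)$ is bounded in absolute value by
\[
C(1+|\xi_1\cdot x|+|g_1\cdot x|)\,|(\xi_1-g_1)\cdot x|,
\]
so its sub-exponential norm is at most $C\delta$. The same net argument shows that its centred average is uniformly at most $\delta\eps\Lambda+C\eps^4\leq\eps^{5/4}\Lambda$. This centred average is $X(\rho x)-N^{-1}\sum_iY_i(x)$. With \eqref{eq:mean} we obtain \eqref{eq:RG}. \qed

\section{Proof of Proposition \ref{p:R} for soft units}\label{a:B}

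We first remove the spherical constraint by the usual equivalence of ensembles (compare \cite{GT}). Let $U_\gamma(x)=N^{-1}\sum_iu_\gamma(\xi_i\cdot x)$. By \eqref{eq:Q}, its minimiser $\gamma_x$ is the root of $\sum_iQ_\gamma(\xi_i\cdot x)=N$. For bounded $x$ it stays in a compact subset of $(0,\infty)$. Consider the measure
\[
\prod_i\cosh(\phi\sigma_i)\,e^{\beta(\xi_i\cdot x)\sigma_i-(\sigma_i^2-1)/(2\gamma)}\,d\sigma_i
\]
on $\R^N$. Its total mass is $e^{\beta NU_\gamma(x)}$, up to a factor independent of $x$ and $\gamma$. Once it is normalised, at $\gamma=\gamma_x$, the variable $|\sigma|^2$ has mean $N$ and variance $O(N)$. So the shell $||\sigma|^2-N|\leq N^{2/3}$ carries at least half of the mass. Radial projection from the shell to the sphere changes the logarithm of the density by $O(N^{2/3})$. Dividing by the same estimate at $x=0$, we get
\[
U(x)=\min_\gamma U_\gamma(x)+O(N^{-1/3}),
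\]
uniformly on bounded sets. The function $U$ is convex and $U_{\gamma_x}$ has a bounded Hessian. So for a unit vector $v$ and $k=N^{-1/6}$,
\[
v\cdot\nabla U(x)\leq\frac{U(x+kv)-U(x)}k\leq v\cdot\nabla U_\gamma(x)\big|_{\gamma=\gamma_x}+O(N^{-1/6}).
\]
As $v$ is arbitrary, the two gradients differ by $o(1)$.

Let $R^0$ be the function $R$ of the Boolean model at the same temperature, and let $\Psi(r,\gamma)=\E u_\gamma(rg)-r^2/2$. With $r=|x|$,
\[
U_\gamma(x)-\frac{r^2}2=\Psi(r,\gamma)+R_\gamma(x),\qquad R_\gamma(x)=\frac{\beta\gamma}2\,x\cdot(W-I)x+R^0(\gamma\phi x).
\]
By Appendix \ref{a:A} and $\|W-I\|\leq C\eps$, the function $(x,\gamma)\mapsto R_\gamma(x)$ satisfies \eqref{eq:reg} jointly in its two arguments.

We have $\partial_\gamma\Psi(r,\gamma_x)=-\partial_\gamma R_{\gamma_x}(x)$, while $|\partial_\gamma\Psi(r,\gamma)|\geq c|\gamma-\gamma(r)|$ by \eqref{eq:Q}. Hence $|\gamma_x-\gamma(r)|\leq\eps\Lambda$. Expanding the same equation around $\gamma(r)$ gives
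\[
\gamma_x-\gamma(r)=-\frac{\partial_\gamma R_\gamma(x)}{\partial_\gamma^2\Psi(r,\gamma)}+O(\eps^{5/4}\Lambda).
\]
Here and below the right-hand sides are evaluated at $\gamma=\gamma(r)$. Since $\gamma'(r)=-\partial_r\partial_\gamma\Psi/\partial_\gamma^2\Psi$, we obtain
\[
R(x)=R_\gamma(x)+O(\eps^2\Lambda),\qquad
\nabla R(x)=\nabla_xR_\gamma(x)+\gamma'(r)\,\partial_\gamma R_\gamma(x)\frac xr+O(\eps^{5/4}\Lambda).
\]
These formulae imply \eqref{eq:reg}. For $|x|=1$ we have $R_{\gamma(\rho)}(\rho x)=N^{-1}\sum_if(\xi_i\cdot x)-\E f(g)$. The quadratic part of $f$ contributes neither to the mean of this expression nor to $f_4$, so the mean is again given by the right-hand side of \eqref{eq:mean}. The last paragraph of Appendix \ref{a:A} applies unchanged and gives \eqref{eq:RG}. \qed

\begin{thebibliography}{99}

\bibitem{AF} A. Alessandrelli, A. Fachechi, \emph{Towards equilibrium physics of the Hopfield model: preliminary results on the numerical solution of the Parisi formula}, arXiv:2612.23419.

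\bibitem{ABCHIM} A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, J.-C. Mourrat, \emph{Free energy of the Hopfield model}, arXiv:2611.03306.

\bibitem{AGS} D. J. Amit, H. Gutfreund, H. Sompolinsky, \emph{Storing infinite numbers of patterns in a spin-glass model of neural networks}, Phys. Rev. Lett. 55, 1530 (1985).

\bibitem{BGST} A. Barra, G. Genovese, P. Sollich, D. Tantari, \emph{Phase diagram of restricted Boltzmann machines and generalised Hopfield networks with arbitrary priors}, Phys. Rev. E 97, 022310 (2018); arXiv:1702.05882.

\bibitem{BNPV} D. Boll\'e, Th. M. Nieuwenhuizen, I. P\'erez Castillo, T. Verbeiren, \emph{A spherical Hopfield model}, J. Phys. A 36 (2003); arXiv:cond-mat/0305316.

\bibitem{BG} A. Bovier, V. Gayrard, \emph{The retrieval phase of the Hopfield model: a rigorous analysis of the overlap distribution}, Probab. Theory Relat. Fields 107 (1997); arXiv:cond-mat/9507111.

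\bibitem{CCM} F. Camilli, P. Contucci, E. Mingione, \emph{The solution of the Hopfield model with Gaussian patterns}, arXiv:2610.32618.

\bibitem{Cha} S. Chatterjee, \emph{A simple invariance theorem}, arXiv:math/0508213.

\bibitem{CS} W.-K. Chen, A. Sen, \emph{Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models}, Commun. Math. Phys. 350 (2017); arXiv:1512.08492.

\bibitem{DMS} A. Dembo, A. Montanari, S. Sen, \emph{Extremal cuts of sparse random graphs}, Ann. Probab. 45 (2017).

\bibitem{FST} J. Feng, M. Shcherbina, B. Tirozzi, \emph{On the critical capacity of the Hopfield model}, Commun. Math. Phys. 216 (2001); arXiv:math-ph/0012038.

\bibitem{GT} G. Genovese, D. Tantari, \emph{Legendre duality of spherical and Gaussian spin glasses}, Math. Phys. Anal. Geom. 18, 10 (2015).

\bibitem{Hop} J. J. Hopfield, \emph{Neural networks and physical systems with emergent collective computational abilities}, Proc. Natl. Acad. Sci. USA 79, 2554 (1982).

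\bibitem{Kar} S. Karlin, \emph{Total Positivity}, Stanford University Press (1968).

\bibitem{LPR} L. Leuzzi, A. Patti, F. Ricci-Tersenghi, \emph{A generalized Hopfield model to store and retrieve mismatched memory patterns}, arXiv:2204.04520.

\bibitem{NC} J.-P. Naef, A. Canning, \emph{Reentrant spin glass behaviour in the replica symmetric solution of the Hopfield neural network model}, J. Phys. I France 2, 247 (1992).

\bibitem{New} C. M. Newman, \emph{Memory capacity in neural network models: rigorous lower bounds}, Neural Networks 1, 223 (1988).

\bibitem{SK} H. Steffan, R. K\"uhn, \emph{Replica symmetry breaking in attractor neural network models}, Z. Phys. B 95 (1994); arXiv:cond-mat/9404036.

\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press (2018).

\end{thebibliography}

\end{document}
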